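# Central limit theorems for MCMC with approximations: one short proof for sequential and interacting schemes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Caprio and Johansen proved central limit theorems for sequential and interacting Markov chain Monte Carlo (MCMC), in which a chain targets an approximation of the distribution of interest. We give one elementary, self-contained proof of both. Poisson's equation is solved by a nonnegative kernel, so its solutions converge by dominated convergence. A monotone envelope then reduces the convergence of the conditional variances to a law of large numbers for a fixed function. No ergodic theorem, Feller property or general limit theorem for adaptive chains is needed, and test functions need only be measurable. In one borderline case the original sequential statement is false. We give a counterexample and prove that case under a uniform integrability condition.

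## 1 Introduction

An MCMC algorithm estimates $\mu(f)$ by averaging $f$ along a Markov chain whose kernel $P_\mu$ leaves $\mu$ invariant. Suppose that only approximations $\mu_n$ of $\mu$ are available. Sequential MCMC (sMCMC) makes $n$ steps with $P_{\mu_n}$, whereas interacting MCMC (iMCMC) makes its $k$th step with $P_{\mu_k}$. The main limit theorems of Caprio and Johansen [5, Theorems 3 and 5] say that both averages are asymptotically normal. The variance is that of the ideal chain $P_\mu$ plus a term due to the approximations. Earlier results of this kind are in [2, 7, 9].

The usual proof approximates the sum by a martingale through Poisson's equation. Most of the work goes into the conditional variances, which are values of a function that changes with the target. In [5] this takes:

- uniform geometric ergodicity;
- a Feller and separability argument for the Poisson solutions;
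- Lipschitz estimates for the variance function;
- two laws of large numbers for target-dependent functions, one of them drawn from [8].

The central limit theorems of [6] and [9] then finish the two cases. Laitinen and Vihola [12] give a short account for bounded functions and uniformly ergodic kernels with a common target, which also passes through a Lipschitz estimate for the variance function.

We keep the martingale approximation and dispense with the rest. The approximation already yields a law of large numbers for each *fixed* function. If $F_n\to F$ pointwise, we apply that law to the fixed function $\sup_{i\ge m}|F_i-F|$, and this lets us replace $F_n$ by $F$. Thus the variance functions need only converge pointwise, and the two schemes can be treated together.

Section 2 contains the two tools, Section 3 states the theorems, and Section 4 comments on their scope. The proofs are completed in the Appendix. The references serve for attribution only, as no result from them is used.

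## 2 Two tools

Let $\mathsf X$ be a Polish space and let $V:\mathsf X\to[1,\infty)$ be measurable. We write $\mathbf B_V$ for the Banach space of measurable $f$ with $|f|_V:=\sup|f|/V<\infty$, and $\|\chi\|_V:=\sup_{|f|\le V}|\chi(f)|$ for a signed measure $\chi$. The kernel $s\otimes\upsilon$ maps $f$ to $\upsilon(f)s$.

### 2.1 A nonnegative solution operator for Poisson's equation

The following construction is classical in substance; see Nummelin [14], Glynn and Meyn [11] and, for explicit bounds, [10].

**Proposition 1.** *Let $Q$ be a Markov kernel with an invariant probability $\pi$ such that $\pi(V)<\infty$. Suppose that*
$$QV\le\gamma V+b1_C,\qquad Q^\ell\ge\kappa\,1_C\otimes\upsilon, \tag{1}$$
*where $\gamma\in(0,1)$, $b<\infty$, $\kappa>0$, $\ell\ge1$ is an integer, $C$ is measurable and $\upsilon$ is a probability. Then there is a nonnegative kernel $G$ with $GV\le cV$, where $c=c(\gamma,b,\kappa,\ell)$, with the following property. If $h\in\mathbf B_V$ and $\pi(h)=0$, the solutions $u\in\mathbf B_V$ of $(I-Q)u=h$ are exactly the functions $Gh+\text{constant}$. Moreover, $1\le\pi(V)\le b\pi(C)/(1-\gamma)$.*

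*Proof.* Integrating the drift inequality gives the last claim, and in particular $\pi(C)>0$.

Since $Q^iV\le V+b/(1-\gamma)$, the Markov kernel $A:=\sum_{i\ge0}2^{-i-1}Q^i$ is the inverse of $2I-Q$ on $\mathbf B_V$. Put $\tau:=2^{-\ell}\kappa$ and $s:=\tau A1_C$. Then $A\ge2^{-\ell}AQ^\ell\ge s\otimes\upsilon$. So $K:=A-s\otimes\upsilon$ is nonnegative, and $K1=1-s$.

Applying $A$ to $(2I-Q)V\ge(2-\gamma)V-b1_C$ gives $AV\le\theta V+Bs$, with $\theta:=1/(2-\gamma)<1$ and $B:=b/\tau$. Hence
$$K(V+B)\le\theta V+Bs+B(1-s)\le\frac{\theta+B}{1+B}\,(V+B).$$
It follows that $G:=(I-K)^{-1}A=\sum_{k\ge0}K^kA$ is nonnegative and satisfies $GV\le cV$. The operator $T:=I-Q+\tau1_C\otimes\upsilon$ satisfies $AT=I-K$, so $G=T^{-1}$.

If $u=Gh$, integrating $Tu=h$ against $\pi$ gives $\tau\pi(C)\upsilon(u)=0$. Thus $\upsilon(u)=0$ and $(I-Q)u=h$. Conversely, $(I-Q)u=h$ implies $T(u-\upsilon(u))=h$, that is, $u=Gh+\upsilon(u)$. ∎

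### 2.2 Averages of converging functions

Fix a $\sigma$-field $\mathcal E$ of events. By a *random function* we mean an $\mathcal E\otimes\mathcal B(\mathsf X)$-measurable $\phi$ with $|\phi|\le cV$ for some nonrandom $c$. For random functions, write $\phi_n\rightsquigarrow\phi$ if one $c$ serves for all $n$ and, for each $x$, $\phi_n(x)\to\phi(x)$ a.s. The null set may depend on $x$. By Fubini's theorem and dominated convergence, $\phi_n\rightsquigarrow\phi$ implies
$$\nu(\phi_n)\to\nu(\phi)\ \text{ a.s., for each nonrandom measure $\nu$ with }\nu(V)<\infty. \tag{2}$$

The next argument is the envelope device from the ergodic theorems of Maker [13] and Breiman [3].

**Proposition 2.** *Let $\mu$ be a nonrandom probability with $\mu(V)<\infty$, and let $X_{n,k}$, $0\le k<n$, satisfy $\sup_{n,k}\mathbb EV(X_{n,k})<\infty$. Suppose that $n^{-1}\sum_{k<n}\phi(X_{n,k})\to\mu(\phi)$ in probability for every random function $\phi$. If $\phi_n\rightsquigarrow\phi$ and $i(n,k)\ge k$, then*
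$$\frac1n\sum_{k<n}\phi_{i(n,k)}(X_{n,k})\to\mu(\phi)\quad\text{in probability.}$$

*Proof.* Put $h_m:=\sup_{i\ge m}|\phi_i-\phi|$, so that $h_m\rightsquigarrow0$. For $n\ge m$,
$$\frac1n\sum_{k<n}|\phi_{i(n,k)}-\phi|(X_{n,k})\le\frac{c}{n}\sum_{k<m}V(X_{n,k})+\frac1n\sum_{k<n}h_m(X_{n,k}).$$
As $n\to\infty$, the right side tends to $\mu(h_m)$ in probability. As $m\to\infty$, $\mu(h_m)\to0$ a.s. by (2). ∎

## 3 Applications

Consider a family of Markov kernels $P_\nu$ with $\nu P_\nu=\nu$, indexed by probabilities with densities $\nu(x)$ relative to a fixed $\sigma$-finite measure. Let $\mu$ be the nonrandom target and let $(\mu_n)_{n\ge0}$ be possibly random approximations, generating the $\sigma$-field $\mathcal E$. Write $P_n:=P_{\mu_n}$ and $P:=P_\mu$. Random densities, measures and kernels are taken to be jointly measurable.

Conditionally on $\mathcal E$, the sMCMC process $(Y_{n,k})_{0\le k\le n}$ and the iMCMC process $(Z_k)_{k\ge0}$ are Markov chains with
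$$Y_{n,k+1}\sim P_n(Y_{n,k},\cdot),\qquad Z_{k+1}\sim P_k(Z_k,\cdot).$$

We keep the labels of [5] for the assumptions. The first two are standing assumptions there for both schemes.

- **A1.** Every $P_n$ satisfies (1), with the same nonrandom $V,\gamma,b,\kappa,\ell,C$ and with a probability $\upsilon_n$ in place of $\upsilon$.
- **A2.** For some integer $j\ge2$, $\sup_n\mu_n(V^j)<\infty$ a.s. In addition, $\sup_{n,k}\mathbb EV^j(Y_{n,k})<\infty$ for sMCMC, and $\sup_k\mathbb EV^j(Z_k)<\infty$ for iMCMC.

The conditions of [5] on irreducibility, aperiodicity, the form of $C$, the Feller property and differentiability of $\nu\mapsto P_\nu$ are not needed.

Under the hypotheses of either theorem below, $P$ also satisfies (1), by Lemma 1. For $f\in\mathbf B_V$, the asymptotic variance of the ideal chain is then given by the usual formula
$$\sigma^2(f)=\mu\big(g^2-(Pg)^2\big),\qquad (I-P)g=f-\mu(f),\quad g\in\mathbf B_V.$$

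### 3.1 Sequential MCMC

- **C1.** For each $x$, $\mu_n(x)\to\mu(x)$ a.s.
- **C2.** For each $x$ there are finite $M_x,M_{\perp,x}$ such that, for all $n$,
$$\|P_n(x,\cdot)-P(x,\cdot)\|_V\le M_x\|\mu_n-\mu\|_V+M_{\perp,x}|\mu_n(x)-\mu(x)|.$$
- **C3.** For the test function $f$, $\ n^{1/2}(\mu_n-\mu)(f)\Rightarrow N(0,v^2(f))$.

The inequality in C2 is the definition of a bounded derivative in [5]. As in the proofs there, its constants do not depend on $n$. In C3 we have corrected the misprinted factor $n^{-1/2}$, and we write variances as squares throughout.

**Theorem 1.** *Assume A1, A2, C1 and C2, and let $f\in\mathbf B_V$. If $j=2$, assume also that the variables $f^2(Y_{n,k})$ are uniformly integrable. Then*
$$n^{-1/2}\sum_{k=0}^n\{f(Y_{n,k})-\mu_n(f)\}\Rightarrow N(0,\sigma^2(f)).$$
*If C3 also holds, then*
$$n^{-1/2}\sum_{k=0}^n\{f(Y_{n,k})-\mu(f)\}\Rightarrow N(0,\sigma^2(f)+v^2(f)).$$

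*Proof.* See Appendices A.2 and A.3. ∎

The proviso for $j=2$ holds automatically when $f\in\mathbf B_{V^\alpha}$ with $\alpha<1$. It is absent from [5, Theorem 3], but it cannot be dropped.

**Example 1 (Variance escaping to infinity).** Take $\mathsf X=\mathbb Z$, $P_\nu(x,\cdot)=\nu$, $V(x)=1+|x|$ and $f(x)=x$. With $a_n:=\lceil(n+1)^{1/4}\rceil$, let
$$\mu=\tfrac12(\delta_1+\delta_{-1}),\qquad \mu_n=(1-a_n^{-2})\mu+\tfrac12a_n^{-2}(\delta_{a_n}+\delta_{-a_n}),\qquad Y_{n,0}\sim\mu_n.$$
Then $\mu_n(V)\le3$ and $\mu_n(V^2)\le6$. So A1 holds with $\gamma=1/2$, $b=3$, $C=\{V\le12\}$, $\kappa=\ell=1$, and A2 holds with $j=2$. Conditions C1 and C2 are clear. The kernels are irreducible, aperiodic, Feller and linear in $\nu$, so the further hypotheses of [5] hold too.

Each row is i.i.d., centred and bounded by $a_n=o(\sqrt n)$, with variance $2-a_n^{-2}$. By Lindeberg's theorem the limit is $N(0,2)$, although $\sigma^2(f)=1$.

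### 3.2 Interacting MCMC

Here C1 and C2 are supplemented by conditions on consecutive targets.

- **D1.** $\sum_{k=1}^n\big(\|\mu_k-\mu_{k-1}\|_V+\sup_x|\mu_k(x)-\mu_{k-1}(x)|\big)=o(\sqrt n)$ a.s.
- **D2.** There are finite $M_1,M_2$ such that, for all $k\ge1$ and all $x$,
$$\|P_k(x,\cdot)-P_{k-1}(x,\cdot)\|_V\le M_1\|\mu_k-\mu_{k-1}\|_V+M_2|\mu_k(x)-\mu_{k-1}(x)|.$$
- **D3.** For the test function $f$, $\ n^{-1/2}\sum_{k=1}^n(\mu_k-\mu)(f)\Rightarrow N(0,w^2(f))$.

In [5], D1 and D2 are introduced as strengthenings of C1 and C2, and the proof continues to use the latter. We list all four, since D1 and D2 alone do not relate $\mu_n$ to $\mu$.

**Theorem 2.** *Assume A1, A2, C1, C2, D1 and D2. Let $f\in\mathbf B_{V^\alpha}$ with $0<\alpha<1$; if $j\ge3$, the value $\alpha=1$ is also allowed. Then*
$$n^{-1/2}\sum_{k=1}^n\{f(Z_k)-\mu_{k-1}(f)\}\Rightarrow N(0,\sigma^2(f)).$$
*If D3 also holds, then*
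$$n^{-1/2}\sum_{k=1}^n\{f(Z_k)-\mu(f)\}\Rightarrow N(0,\sigma^2(f)+w^2(f)).$$

*Proof.* See Appendix A.2. ∎

This contains [5, Theorem 5], which concerns continuous $f$ and $\alpha<1/2$.

## 4 Discussion

The proof separates the roles of the hypotheses. Conditions D1 and D2 serve only to discard the remainder in the martingale approximation. Condition C2 serves only to give $\|P_n(x,\cdot)-P(x,\cdot)\|_V\to0$ a.s. for each $x$.

This last convergence can often be checked directly. Consider Metropolis–Hastings kernels with a fixed proposal $Q$ that has a density, and with acceptance probabilities $r_n$ and $r$. The norm is at most
$$\int Q(x,\mathrm dy)\,(V(x)+V(y))\,|r_n(x,y)-r(x,y)|.$$
If $\mu(x)>0$ and $QV(x)<\infty$, this tends to zero a.s. by C1 and dominated convergence.

The envelope in Proposition 2 involves future approximations. The argument therefore relies on the chains being Markov given $\mathcal E$. This is so for the algorithms of [5], but it generally fails when a chain feeds back into its own target.

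## A Appendix to Section 3

To treat both schemes at once, we suppress $n$ and set, for $0\le k\le n$,
$$X_k:=Y_{n,k},\quad [k]:=n\quad\text{(sMCMC)};\qquad X_k:=Z_k,\quad [k]:=k\quad\text{(iMCMC)}.$$
Given $\mathcal F_k:=\mathcal E\vee\sigma(X_0,\dots,X_k)$, the variable $X_{k+1}$ has law $P_{[k]}(X_k,\cdot)$. The letter $c$ denotes nonrandom constants independent of $n$ and $k$.

By C1 and Fubini's theorem, almost surely the densities converge almost everywhere. So A2 and Fatou's lemma give, with $p=j$,
$$\mu_n(V)<\infty\ \text{a.s.},\qquad\mu(V^p)<\infty,\qquad\sup_{n,k}\mathbb EV^p(X_k)<\infty. \tag{3}$$
By Cauchy–Schwarz, $\|\mu_n-\mu\|_V^2\le\|\mu_n-\mu\|_1\,(\mu_n+\mu)(V^2)$. Scheffé's lemma and C2 therefore give, for each $x$,
$$\|\mu_n-\mu\|_V+\|P_n(x,\cdot)-P(x,\cdot)\|_V\to0\quad\text{a.s.} \tag{4}$$
Finally, there are $\mathcal E$-measurable $\varepsilon_k$ such that, for all $x$,
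$$\|\mu_{[k]}-\mu_{[k-1]}\|_V+\|P_{[k]}(x,\cdot)-P_{[k-1]}(x,\cdot)\|_V\le\varepsilon_k,\qquad\sum_{k=1}^n\varepsilon_k=o(\sqrt n)\ \text{ a.s.} \tag{5}$$
For sMCMC take $\varepsilon_k=0$, and for iMCMC use D1 and D2.

The three lemmas below use only A1 and (3)–(5), for some real $p\ge2$.

### A.1 The martingale approximation

**Lemma 1.** *If $\phi_n\rightsquigarrow\phi$, then $P_n\phi_n\rightsquigarrow P\phi$. Moreover, $P$ satisfies (1).*

*Proof.* The drift inequality passes to $P$ by (4). The first claim then follows from (4) and (2), because $P_n\phi_n=(P_n-P)\phi_n+P\phi_n$.

Iterating this claim and taking expectations shows that $\mathbb EP_n^\ell(x,\cdot)\to P^\ell(x,\cdot)$ weakly. For $x$ in the nonempty set $C$, these measures dominate $\kappa\mathbb E\upsilon_n$. Hence $(\mathbb E\upsilon_n)$ is tight, and any weak limit point $\upsilon$ satisfies $P^\ell\ge\kappa1_C\otimes\upsilon$. ∎

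Put $P_\infty:=P$ and $\mu_\infty:=\mu$. For $n\le\infty$, let $G_n$ be the kernel that Proposition 1 provides for $P_n$. Note that $G_\infty$ is nonrandom and that $\mu_n(V)\le c$. Fix $x_0\in\mathsf X$. For a random function $\phi$, define its *Poisson solutions* $g_n$ by
$$(I-P_n)g_n=\phi-\mu_n(\phi),\qquad g_n(x_0)=0.$$
They satisfy $|g_n|\le c|\phi|_VV$.

For any sequence $u=(u_n)$ of random functions, set
$$S_n(\phi):=\sum_{k<n}\{\phi(X_k)-\mu_{[k]}(\phi)\},\qquad\mathcal M_n(u):=\sum_{k<n}\{u_{[k]}(X_{k+1})-P_{[k]}u_{[k]}(X_k)\}.$$
The terms of $\mathcal M_n(u)$ are martingale differences, so
$$\mathbb E\mathcal M_n(u)^2=\sum_{k<n}\mathbb E\big[u_{[k]}^2(X_{k+1})-(P_{[k]}u_{[k]})^2(X_k)\big]. \tag{6}$$

The two identities in the next proof are the standard resolvent identity [2, 5] and martingale decomposition [1, 9].

**Lemma 2.** *Let $\phi$ be a random function with Poisson solutions $g=(g_n)$. Then:*

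1. *$g_n\rightsquigarrow g_\infty$;*
2. *$S_n(\phi)=\mathcal M_n(g)+o_{\mathbb P}(\sqrt n)$;*
3. *if $\phi_n\rightsquigarrow\phi$, then $n^{-1}\sum_{k<n}\phi_{[k]}(X_k)\to\mu(\phi)$ in probability.*

*Proof.* For $m,n\le\infty$, put
$$e_{m,n}:=(I-P_m)(g_m-g_n)=(P_m-P_n)g_n+(\mu_n-\mu_m)(\phi).$$
By Proposition 1, $g_m-g_n=G_me_{m,n}-G_me_{m,n}(x_0)$. Now (4) gives $e_{\infty,n}\rightsquigarrow0$, so (2) with $\nu=G_\infty(x,\cdot)$ proves part 1.

The same formula and (5) give $|g_{[k]}-g_{[k-1]}|\le c\varepsilon_kV$. By Poisson's equation,
$$S_n(\phi)-\mathcal M_n(g)=g_{[0]}(X_0)-g_{[n]}(X_n)+\sum_{k=1}^n(g_{[k]}-g_{[k-1]})(X_k).$$
The drift inequality gives $\mathbb E[V(X_k)\mid\mathcal F_0]\le cV(X_0)$. Therefore
$$\mathbb E\big[\,|S_n(\phi)-\mathcal M_n(g)|\ \big|\ \mathcal F_0\big]\le cV(X_0)\Big(1+\sum_{k=1}^n\varepsilon_k\Big)=o_{\mathbb P}(\sqrt n),$$
and the conditional Markov inequality proves part 2.

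By (3) and (6), $\mathbb E\mathcal M_n(g)^2\le cn$, so $S_n(\phi)/n\to0$ in probability. By (4), $n^{-1}\sum_{k<n}\mu_{[k]}(\phi)\to\mu(\phi)$ a.s. Thus $n^{-1}\sum_{k<n}\phi(X_k)\to\mu(\phi)$ in probability for every random function $\phi$. Proposition 2 now gives part 3. ∎

### A.2 Central Limit Theorem for sMCMC and iMCMC

After truncation, the classical characteristic function argument for martingales (compare [4]) takes only a few lines.

**Lemma 3.** *If $p>2$, then for every $f\in\mathbf B_V$ and $t\in\mathbb R$,*
$$\mathbb E\big[e^{itS_n(f)/\sqrt n}\,\big|\,\mathcal E\big]\to e^{-t^2\sigma^2(f)/2}\quad\text{in }L^1. \tag{7}$$

*Proof.* Let $g_n$ be the Poisson solutions for $f$, and let $u_n:=(-L)\vee(g_n\wedge L)$ for a fixed $L>0$. By Lemmas 1 and 2,
$$F_n:=P_n(u_n^2)-(P_nu_n)^2\rightsquigarrow F_\infty.$$
Write $n^{-1/2}\mathcal M_n(u)=\sum_{k<n}D_k$ term by term. Then $|D_k|\le2L/\sqrt n$, and
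$$q_k:=\mathbb E[D_k^2\mid\mathcal F_k]=F_{[k]}(X_k)/n\in[0,L^2/n].$$
By Lemma 2(3), $\sum_{k<n}q_k$ converges in probability to the constant
$$\sigma_L^2:=\mu(F_\infty)=\mu\big(u_\infty^2-(Pu_\infty)^2\big).$$

Taylor's formula gives $\mathbb E[e^{itD_k+t^2q_k/2}\mid\mathcal F_k]=1+O(n^{-3/2})$, with a constant depending only on $t$ and $L$. The partial products of these exponentials have modulus at most $e^{t^2L^2/2}$. Telescoping therefore gives
$$\mathbb E\Big[\exp\Big(it\sum_{k<n}D_k+\frac{t^2}2\sum_{k<n}q_k\Big)\,\Big|\,\mathcal E\Big]=1+O(n^{-1/2}).$$
Since $\sum_{k<n}q_k$ is bounded, we may replace it by $\sigma_L^2$ with an error tending to zero in $L^1$. Hence
$$\mathbb E\big[e^{it\mathcal M_n(u)/\sqrt n}\mid\mathcal E\big]\to e^{-t^2\sigma_L^2/2}\quad\text{in }L^1.$$

Now let $L\to\infty$. Since $(g_n-u_n)^2\le L^{2-p}|g_n|^p$, (3) and (6) give
$$\sup_n n^{-1}\mathbb E\mathcal M_n(g-u)^2\le cL^{2-p}\to0.$$
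Also $\sigma_L^2\to\sigma^2(f)$ by dominated convergence. Together with Lemma 2(2), this proves (7). ∎

*Proof of Theorem 2, and of Theorem 1 for $j\ge3$.* Let $0<\alpha\le1$. Jensen's inequality gives $P_nV^\alpha\le\gamma^\alpha V^\alpha+b^\alpha1_C$, and $\|\cdot\|_{V^\alpha}\le\|\cdot\|_V$. Hence A1 and (3)–(5) hold for $V^\alpha$, with $p=j/\alpha$. By Lemma 3, (7) holds for all $f\in\mathbf B_{V^\alpha}$ whenever $2\alpha<j$. This covers the cases in question.

If $T_n$ is $\mathcal E$-measurable and $T_n\Rightarrow N(0,\eta^2)$, then (7) gives
$$\mathbb Ee^{it(S_n(f)/\sqrt n+T_n)}=e^{-t^2\sigma^2(f)/2}\,\mathbb Ee^{itT_n}+o(1)\to e^{-t^2(\sigma^2(f)+\eta^2)/2}.$$
For the first assertion of each theorem, take $T_n=0$. For the second, take respectively
$$T_n=\frac{n+1}{\sqrt n}(\mu_n-\mu)(f)\qquad\text{and}\qquad T_n=\frac1{\sqrt n}\sum_{k<n}(\mu_k-\mu)(f).$$
These have the limits in C3 and D3, since the numbers $\mu_k(f)$ are uniformly bounded. The expressions in the theorems differ from $S_n(f)/\sqrt n+T_n$ by $n^{-1/2}\{f(Y_{n,n})-\mu_n(f)\}$ and $n^{-1/2}\{f(Z_n)-f(Z_0)\}$, respectively. Both tend to zero in $L^1$. ∎

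### A.3 The borderline case

*Proof of Theorem 1 for $j=2$.* It suffices to establish (7). Let $f_L:=(-L)\vee(f\wedge L)$. Since $f_L\in\mathbf B_{V^{1/2}}$, (7) holds for $f_L$ by Appendix A.2. As $L\to\infty$, the functions $G_\infty(f_L-\mu(f_L))$ are bounded by $cV$ and converge pointwise to $G_\infty(f-\mu(f))$. So $\sigma^2(f_L)\to\sigma^2(f)$ by dominated convergence.

Let $u_n$ be the Poisson solutions for $h:=f-f_L$. They satisfy $|u_n|\le cV$ with $c$ independent of $L$, and
$$u_n^2-(P_nu_n)^2=(h-\mu_n(h))(u_n+P_nu_n)\le c\,|h-\mu_n(h)|\,V.$$
Shifting the index in (6) gives
$$\mathbb E\mathcal M_n(u)^2\le\mathbb Eu_n^2(X_n)+c\sum_{k<n}\mathbb E\big[|h(X_k)-\mu_n(h)|\,V(X_k)\big].$$
By Cauchy–Schwarz, (3) and the bounded convergence $\mu_n(h)\to\mu(h)$,
$$\limsup_n n^{-1}\mathbb E\mathcal M_n(u)^2\le c\Big(\sup_{n,k}\big(\mathbb Eh^2(Y_{n,k})\big)^{1/2}+|\mu(h)|\Big).$$
The right side tends to zero as $L\to\infty$, by uniform integrability and dominated convergence. By Lemma 2(2), $S_n(f)=S_n(f_L)+\mathcal M_n(u)+o_{\mathbb P}(\sqrt n)$. Hence (7) holds for $f$. ∎
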